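\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Exact Proxy Thresholds for Generic Identifiability of\\ Linear Causal Effects from Stationary Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many proxies of a hidden confounder are needed to identify a causal effect from the stationary covariance of a dynamical system. The outcome and $k$ proxies relax linearly, with unknown rates, unknown loadings and mutually uncorrelated noises of unknown size. The confounder, of known dimension $r$, and the $p$ treatments are stationary processes with finite variance. They may be nonlinear, non-Markovian and subject to feedback. We give an explicit integer $q(k,r)$ and prove a dichotomy. If $p<q(k,r)$, the long-run direct effects are generically identifiable, in sign and in magnitude. If $p\ge q(k,r)$, there is an open set of parameters on which Gaussian systems with opposite signs have the same observed distribution. For one treatment the threshold is $2r+\lfloor(3+\sqrt{9+32r})/2\rfloor$ proxies, which is six for a scalar confounder. If the treatment is known to relax linearly as well, generic sign identifiability needs exactly one proxy fewer. If, in addition, the confounder is a scalar Ornstein--Uhlenbeck process, it needs exactly four. The two proxies that suffice in a static linear model are never enough in these settings.
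\end{abstract}

\section{Introduction}\label{sec:intro}
Many dynamical systems can be measured only once per unit. The data are then samples from a stationary distribution, which we call a \emph{snapshot}. Stationary stochastic differential equations (SDEs) give such data a causal meaning \citep{varando2020,lorch2024}. In applications, however, a treatment $X$ and an outcome $Y$ usually share hidden causes whose dynamics are unknown.

\citet{seeventer2026} asked when the sign of a drift coefficient can be learned from a snapshot if the diffusion matrix is unknown. They showed that a hidden confounder destroys the sign and that an instrument restores it. They also considered structures with one and two \emph{proxies} of the confounder, the usual remedy when no instrument exists. These were examined only numerically, and only with the confounder observed. This leaves the question for which proxies are intended: \textit{can proxies of a hidden confounder identify a causal effect from a snapshot, and how many are needed?}

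In a static linear model, two proxies suffice for a scalar confounder \citep{kuroki2014}. That argument uses the conditional independence of the proxies given the confounder. In a dynamical system each proxy remembers the confounder's past on its own time scale, so the proxies remain dependent given its present value. What confounds a snapshot is an entire history.

We show that finitely many proxies nevertheless suffice, and we determine the exact number. Throughout, the outcome and the proxies have linear drifts and mutually uncorrelated noises, and the dimension $r$ of the confounder is known. Our contributions are the following.

\begin{itemize}
\item \textbf{An exact order condition.}\quad With no model for the confounder or the $p$ treatments, $k$ proxies generically identify the long-run direct effects if and only if $p<q(k,r)$, where
\begin{equation}\label{eq:q}
q(k,r):=\max\Big\{0,\ \min\Big\{k-2r-1,\ \tfrac12(k-2r+1)(k-2r+2)-2k-1\Big\}\Big\}.
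\end{equation}
Otherwise even the sign is ambiguous on an open set of parameters (Theorem~\ref{thm:main}). The positive result recovers magnitudes. It needs no instrument, intervention, time series, non-Gaussianity or known noise level.
\item \textbf{Exact thresholds for linear treatments.}\quad If a single treatment is known to relax linearly, generic sign identifiability needs exactly one proxy fewer (Theorem~\ref{thm:linear}). In the Ornstein--Uhlenbeck (OU) model of \citet{seeventer2026}, with one hidden confounder whose proxies have no other edges, it needs exactly four proxies (Theorem~\ref{thm:ou}).
\item \textbf{A symmetry that reverses signs.}\quad Besides rescaling time, one can invert all relaxation rates. This preserves the covariances caused by confounding and can reverse the sign of an effect. It yields the lower bounds in the critical cases, where equations and unknowns are equal in number.
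\end{itemize}

\section{Preliminaries and Problem Setup}
\subsection{Background and Notation}
A statement holds for \emph{generic} parameters if it holds outside the zero set of a non-zero polynomial. Given rates $\lambda_i$, we write $\lambda_{ij}:=\lambda_i+\lambda_j$ and $\Lambda:=\operatorname{diag}(\lambda)$. A covector is \emph{normal} to a map $\varphi$ at $\theta$ if it annihilates the image of the Jacobian of $\varphi$ at $\theta$. The kernel of a matrix with rational entries in $\theta$ has its smallest dimension at generic $\theta$. We use this fact without further comment.

\subsubsection{Stochastic Differential Equations}
Let $H(t)\in\R^r$ be a hidden confounder and $X(t)\in\R^p$ a vector of treatments, with $r,p\ge1$. The outcome $Y=V_0$ and the proxies $V_1,\dots,V_k$ are scalar and satisfy
\begin{equation}\label{eq:sde}
\begin{split}
\dd Y&=(\alpha^TX+\gamma_0^TH-\lambda_0Y)\,\dd t+\dd N_0,\\
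\dd V_i&=(\gamma_i^TH-\lambda_iV_i)\,\dd t+\dd N_i,\qquad i=1,\dots,k,
\end{split}
\end{equation}
with all $\lambda_i>0$. The joint process is adapted, weakly stationary and mean-square continuous. We centre it, which removes any intercepts. The $N_i$ are square-integrable martingales with $N_i(0)=0$ and $\E[N_i(t)N_j(t)]=0$ for $i\ne j$. This covers Brownian noise, state-dependent noise, and the birth--death noise of molecule counts without simultaneous jumps. The \emph{snapshot covariance} is the covariance matrix of $(X,Y,V_1,\dots,V_k)$ at a single time.

\subsubsection{Causal Interpretation}
The vector $\alpha$ contains the direct effects of $X$ on the drift of $Y$. A snapshot cannot reveal the unit of time, so $(\alpha,\lambda)$ can be known at best up to a positive factor. The \emph{long-run direct effect} $\alpha/\lambda_0$ does not depend on this factor. It is the change in the stationary mean of $Y$ per unit change in a clamped value of $X$, with the mean of $H$ held fixed. If $H$ does not respond to the intervention, it is also the total effect.

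\subsection{Definitions}\label{sec:definitions}
\begin{definition}[Model Classes]\label{def:classes}
\leavevmode
\begin{itemize}
\item The \emph{unrestricted class} $\cU$ contains all systems satisfying Eq.~\eqref{eq:sde}. No equations are imposed on $H$ or $X$, and both may receive feedback from any variable.
\item The \emph{linear-treatment class} $\cL\subset\cU$ has $p=1$ and $\dd X=(\gamma_x^TH-\lambda_xX)\,\dd t+\dd N_x$. Here $\lambda_x>0$, and $N_x$ is one more of the mutually uncorrelated martingales.
\item The \emph{OU class} $\cO\subset\cL$ has $r=1$ and $\dd H=-\lambda_hH\,\dd t+\dd N_h$ with $\lambda_h>0$. All noises are independent Brownian motions with unknown positive variances.
\end{itemize}
\end{definition}

The \emph{nodes} are the indices $0,\dots,k$, together with $x$ in $\cL$ and $\cO$, where $V_x:=X$. For nodes $i,j$ put
\[
\sigma_{ij}:=\Cov(V_i,V_j),\qquad c_i:=\Cov(H,V_i),\qquad u_i:=(\gamma_i,c_i)\in\R^{2r}.
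\]
Let $U$ have rows $u_i^T$. On $\R^{2r}$ define the non-degenerate symmetric form $\ip{u_i}{u_j}=u_i^TJu_j:=\gamma_i^Tc_j+c_i^T\gamma_j$.

\begin{lemma}\label{lem:moments}
For distinct nodes $i,j$ with $j\neq0$,
\begin{equation}\label{eq:moments}
\lambda_{ij}\sigma_{ij}=\ip{u_i}{u_j}+\mathbf 1_{\{i=0\}}\,\alpha^T\Cov(X,V_j).
\end{equation}
\end{lemma}
\begin{proof}
Let $f_i$ be the drift of $V_i$ at time $0$. As $t\downarrow0$, we have $V_i(t)=V_i(0)+tf_i+N_i(t)+o(t)$ and $N_i(t)\to0$ in $L^2$. The noises are uncorrelated with each other and with all variables at time $0$. Hence stationarity gives $0=t\,\E[f_iV_j(0)+f_jV_i(0)]+o(t)$, which is Eq.~\eqref{eq:moments}.
\end{proof}

In $\cO$, scale $H$ to have variance one. The same argument for the pair $(H,V_i)$ gives $(\lambda_i+\lambda_h)c_i=\gamma_i+\mathbf 1_{\{i=0\}}\alpha c_x$. With $\varepsilon:=1/(2\lambda_h)$ and $g_i:=c_i/\sqrt\varepsilon$, Eq.~\eqref{eq:moments} becomes
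\begin{equation}\label{eq:moments_ou}
\lambda_{ij}\sigma_{ij}=g_ig_j(1+\varepsilon\lambda_{ij})+\mathbf 1_{\{i=0\}}\,\alpha(\sigma_{xj}-\varepsilon g_xg_j).
\end{equation}

\begin{definition}[Moment Parameter and Moment Map]
Let $\xi\in\R^{k\times p}$ have rows $\xi_i^T$, where $\xi_i:=\Cov(X,V_i)$. The \emph{moment parameter} of a system is
\[
\theta=(\lambda,U,\alpha,\xi)\ \text{ in }\cU,\qquad
\theta=(\lambda,U,\alpha,\sigma_{xx})\ \text{ in }\cL,\qquad
\theta=(\lambda,g,\varepsilon,\alpha,\sigma_{xx})\ \text{ in }\cO.
\]
The \emph{moment map} $\varphi$ returns the covariances $\sigma_{ij}$ of distinct nodes, computed from Eq.~\eqref{eq:moments} or Eq.~\eqref{eq:moments_ou}, together with the last component of $\theta$.
\end{definition}

The map $\varphi$ is rational, and $\varphi(\theta)$ consists of entries of the snapshot covariance.

\begin{definition}[Generic Identifiability and Sign Ambiguity]\label{def:id}
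Fix one of the three classes.
\begin{itemize}
\item A function of $\theta$ is \emph{generically identifiable} if, for every system with generic $\theta$, all systems in the class with the same snapshot covariance give it the same value.
\item The sign is \emph{ambiguous} if there is a non-empty open set of moment parameters with the following property. Each belongs to a Gaussian system in the class, and a second Gaussian system in the class has the same snapshot covariance and satisfies $\alpha_1\alpha_1'<0$.
\end{itemize}
\end{definition}

\begin{remark}
The competing system in the first notion need not be generic. In the second notion the two snapshots have the same distribution, so higher moments cannot separate them. Ambiguity rules out generic identifiability of the sign. It also rules out identifiability in the sense of \citet{seeventer2026}.
\end{remark}

\subsection{Proximal Identification Problem}
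For each class, and given $r$ and $p$, determine the numbers $k$ of proxies for which the effect of $X$ on $Y$, or its sign, is generically identifiable.

\section{Related Work}
For fully observed OU processes with known diffusion, \citet{dettling2023} characterised the graphs on which the drift is globally identifiable. With unknown noise and full observation, \citet{recke2026} use non-Gaussian cumulants and \citet{salehkaleybar2026} uses interventions.

Positive results with hidden confounders have centred on instruments. \citet{seeventer2026} identify signs in two instrumental structures. \citet{vicente2026} identify drift coefficients when the diffusion is known and the instruments are root nodes uncorrelated with the hidden parents of the outcome. \citet{pennig2026} use instruments and trajectories. In our setting every observed variable may be driven by the confounder. Proxies are well understood in static models \citep{kuroki2014,miao2018}, but the conditional independences used there fail in a snapshot.

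The closest ideas come from systems biology. Covariance identities such as Eq.~\eqref{eq:moments}, valid whatever the rest of the network does, were developed by \citet{hilfinger2016}. \citet{jolysmith2021} use reporters with different time scales to detect feedback. \citet{jolysmith2025} detect the presence of a causal effect using a reporter engineered to copy the regulation of the treatment. Our proxies have unknown and unrelated rates and loadings, and we recover the effect itself. The low-rank structure of covariances of linear filters with arbitrary input is due to \citet{georgiou2002}.

The order condition resembles the bound of \citet{ledermann1937} in factor analysis, whose generic sufficiency was proved by \citet{shapiro1985} and \citet{bekker1997}. Those results do not apply here, because the low-rank matrix is divided entrywise by the unknown sums $\lambda_{ij}$. We borrow three further ideas. Comparing two solutions through a common normal vector, or stress, comes from rigidity theory \citep{connelly2005}. The fact that a generic point and direction impose two conditions on a linear system comes from interpolation theory \citep{ciliberto1998}. The invariance of Lyapunov inequalities under inversion of the drift is classical \citep{cohen1997}.

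\section{Proximal Identifiability Results}
Section~\ref{sec:tools} develops general tools. Section~\ref{sec:unrestricted} proves the order condition, and Section~\ref{sec:special} treats the two smaller classes.

\subsection{Constraints Imposed by Confounding}\label{sec:tools}
In this subsection there are $n$ nodes, and $\ip{\cdot}{\cdot}$ is any non-degenerate symmetric form on $\R^m$ with $m\ge1$. Without a causal effect, the covariances are given by the \emph{null map}
\[
\psi(\lambda,U):=\big(\ip{u_i}{u_j}/\lambda_{ij}\big)_{i<j}.
\]
Write a covector as $(\lambda_{ij}Z_{ij})_{i<j}$, where $Z$ is symmetric with zero diagonal. Differentiating in $U$ and $\lambda$ shows that it is normal to $\psi$ exactly when
\begin{equation}\label{eq:stress}
ZU=0,\qquad \sum_jZ_{ij}\,\ip{u_i}{u_j}/\lambda_{ij}=0\quad\text{for all }i.
\end{equation}
We call such a $Z$ a \emph{stress} and denote the space of stresses by $\cZ(\lambda,U)$. Define
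\[
s(n):=\max\Big\{0,\ \binom{n-m+1}{2}-2n+1\Big\}\ \text{ if }n>m,\qquad s(n):=0\ \text{ if }n\le m.
\]
For two distinct nodes $0$ and $x$, let $\ell(Z):=\sum_jZ_{0j}\ip{u_x}{u_j}/\lambda_{xj}$, where the sum includes $j=x$.

\begin{lemma}[Number of Constraints]\label{lem:dimension}
For generic $(\lambda,U)$, we have $\dim\cZ(\lambda,U)=s(n)$. If $m\ge2$, then generically also:
\begin{itemize}
\item $\ell$ is non-zero on $\cZ(\lambda,U)$ when $s(n)\ge1$;
\item $\ell$ and $Z\mapsto Z_{0x}$ are linearly independent on $\cZ(\lambda,U)$ when $s(n)\ge2$.
\end{itemize}
\end{lemma}

\textit{Proof sketch.}\quad A stress is a quadratic form on $\R^{n-m}$ that vanishes at $n$ points and is stationary in one prescribed direction at each. We compute the case $m=1$ by interpolation. We then add nodes one at a time, coupling each weakly to the earlier ones. The rate of the new node gives enough freedom to impose two new conditions. The full proof is in Appendix~\ref{app:dimension}.

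\medskip
For $m=2r$, the lemma explains Eq.~\eqref{eq:q}:
\begin{equation}\label{eq:q_s}
q(k,r)=s(k+1)-s(k).
\end{equation}
Indeed, the stresses of $k$ nodes are the stresses of $k+1$ nodes with one prescribed zero row, so both sides vanish if $s(k+1)=0$. Otherwise the formula for $s$ gives $s(k)=\max\{0,\,s(k+1)-(k-2r-1)\}$. Thus $q(k,r)$ counts the additional constraints that confounding places on the outcome. It plays the part of the number of instruments.

\begin{lemma}[Shared Normal Vectors]\label{lem:normal}
Let $\chi$ be a rational map and let $\theta$ be generic. If $\theta'$ is any point of the domain with $\chi(\theta')=\chi(\theta)$, then every covector normal to $\chi$ at $\theta$ is normal to $\chi$ at $\theta'$.
\end{lemma}
\begin{proof}
Let $\chi$ take values in $\R^N$ and have generic rank $\rho$. The polynomials $f$ with $f\circ\chi=0$ form a prime ideal of dimension $\rho$. By the Jacobian criterion, their gradients at $\chi(\theta)$ span a space of dimension $N-\rho$ for generic $\theta$. By the chain rule, these gradients are normal at every preimage of $\chi(\theta)$. At $\theta$ they fill the normal space, which has dimension $N-\rho$.
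\end{proof}

\begin{lemma}[Rate Inversion]\label{lem:inversion}
Let $\iota(\lambda,U):=((1/\lambda_i)_i,\Lambda^{-1}U)$. Then $\psi\circ\iota=\psi$. The stresses at $\iota(\lambda,U)$ are the matrices $\Lambda Z\Lambda$ with $Z\in\cZ(\lambda,U)$, and $\Lambda Z\Lambda$ represents the same covector as $Z$.
\end{lemma}
\begin{proof}
We have $1/\lambda_i+1/\lambda_j=\lambda_{ij}/(\lambda_i\lambda_j)$, which gives the first claim and the equality of the covectors. Since $\iota$ is a diffeomorphism, the normal spaces at the two points coincide.
\end{proof}

The lower bounds require actual processes with given moments. The next lemma supplies them.

\begin{lemma}[Realisation]\label{lem:realisation}
Let $\lambda^*$ have $n$ distinct positive entries. There are $\eta>0$ and $\Omega_0$ such that the following holds. Suppose $|\lambda-\lambda^*|<\eta$ and $\Omega\ge\Omega_0$. Suppose the vectors $a_i,h_i$, all of one dimension, satisfy $|h_i-a_i|<\eta|a_i|$. Then there is a stationary, mean-square continuous Gaussian process $F$ with $\Cov(F(t))=(2\Omega/\pi)I$ such that the stationary solutions of
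\[
\dd V_i=(a_i^TF-\lambda_iV_i)\,\dd t+\dd N_i
\]
satisfy $\Cov(F,V_i)=h_i$, for any Brownian noises $N_i$ independent of $F$.
\end{lemma}

\textit{Proof sketch.}\quad White noise would give $h_i=a_i$. We truncate its spectrum and correct it on a bounded band. See Appendix~\ref{app:realisation}.

\subsection{Unrestricted Treatment and Confounder}\label{sec:unrestricted}

\begin{theorem}[Order Condition]\label{thm:main}
Consider the class $\cU$ with $k$ proxies, $p$ treatments and a confounder of dimension $r$.
\begin{enumerate}
\item[(a)] If $p<q(k,r)$, then $(\alpha,\lambda_0,\dots,\lambda_k)$ is generically identifiable up to a common positive factor. In particular, $\alpha/\lambda_0$ is generically identifiable.
\item[(b)] If $p\ge q(k,r)$, the sign is ambiguous. This holds even for systems in which $(H,X)$ receives no feedback from $Y$ or from the proxies.
\end{enumerate}
For $p=1$, case (a) holds exactly when $k\ge k^*(r):=2r+\big\lfloor(3+\sqrt{9+32r})/2\big\rfloor$.
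\end{theorem}

\begin{proof}[Proof of (a) and of the last statement]
Put $n=k+1$, $m=2r$, $d=n-m$ and $q=q(k,r)$. By Eq.~\eqref{eq:q}, $q\ge2$ holds exactly when $d>0$ and $d(d-3)>8r$. This is the condition $k\ge k^*(r)$.

Now assume $p<q$, so that $s(n)\ge q\ge2$. Let $\theta$ be generic, and let $\theta'$ be any moment parameter with $\varphi(\theta')=\varphi(\theta)$. A subscript $P$ denotes restriction to the proxies.

\emph{Step 1: a normal vector involving the outcome.} Consider a covector with entries $\lambda_{ij}Z_{ij}$ on $\sigma_{ij}$ and $\zeta_i\in\R^p$ on $\xi_i$. Differentiating in $U$, $\lambda$, $\alpha$ and $\xi$ shows that it is normal to $\varphi$ exactly when
\begin{equation}\label{eq:normal}
ZU=0,\qquad \sum_{j\ne i}Z_{ij}\sigma_{ij}=0\ \ \text{for all }i,\qquad \sum_{i\ge1}Z_{0i}\xi_i=0,\qquad \zeta_i=-Z_{0i}\alpha .
\end{equation}
The map $\varphi$ is invariant under $U\mapsto UG$ with $GJG^T=J$. It is also invariant under the time rescaling $(\lambda,\alpha,U)\mapsto(\kappa\lambda,\kappa\alpha,\sqrt\kappa\,U)$. When $U$ has rank $m$, these orbits have dimension $\binom m2+1$. The normal space therefore has dimension at least
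\begin{equation}\label{eq:count}
\binom n2+kp-(n+nm+p+kp)+\binom m2+1=s(n)-p.
\end{equation}
The solutions of Eq.~\eqref{eq:normal} whose row $0$ vanishes are the stresses of the proxies. By Lemma~\ref{lem:dimension} and Eq.~\eqref{eq:q_s}, they form a space of dimension $s(n)-q<s(n)-p$. So some solution has a non-zero row $0$.

By symmetry among the proxies, the generic dimension of the subspace $\{Z_{0i}=0\}$ does not depend on $i$. Hence each of these subspaces is proper, and some solution has $Z_{0i}\ne0$ for all $i\ge1$.

\emph{Step 2: the rates, up to a shift.} By Lemma~\ref{lem:normal}, this covector is also normal at $\theta'$. By the last condition in Eq.~\eqref{eq:normal}, its entry on $\xi_i$ divided by its entry on $\sigma_{0i}$ equals both $-\alpha/\lambda_{0i}$ and $-\alpha'/\lambda'_{0i}$. Since $\alpha\ne0$, there is $\kappa>0$ with $\alpha'=\kappa\alpha$ and $\lambda'_{0i}=\kappa\lambda_{0i}$ for all $i\ge1$. After rescaling time in $\theta'$, we may take $\kappa=1$. Then for some $\beta\in\R$,
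\begin{equation}\label{eq:shift}
\alpha'=\alpha,\qquad\lambda_0'=\lambda_0-\beta,\qquad\lambda_i'=\lambda_i+\beta,\qquad\ip{u_0'}{u_i'}=\ip{u_0}{u_i}\qquad(i\ge1),
\end{equation}
where the last identity follows from Eq.~\eqref{eq:moments}. It remains to show that $\beta=0$.

\emph{Step 3: a larger space of normal vectors.} By Eq.~\eqref{eq:shift}, the rational map
\[
\chi(\lambda_P,U):=\Big((\lambda_i-\lambda_1)_{2\le i\le k},\ \big(\ip{u_i}{u_j}/\lambda_{ij}\big)_{1\le i<j\le k},\ \big(\ip{u_0}{u_i}\big)_{1\le i\le k}\Big)
\]
takes the same value at $(\lambda_P,U)$ and $(\lambda_P',U')$.

Let $\mathcal N$ be the space of symmetric matrices $Z$ with zero diagonal and $ZU=0$. Let $\mathcal N_P$ be its subspace with zero row $0$. The symmetric solutions of $ZU=0$ are the symmetric forms on a space of dimension $d$, so $\dim\mathcal N\ge\binom{d+1}2-n$. Likewise, $\mathcal N_P$ is the space of quadratic forms on $\R^{d-1}$ vanishing at $k$ generic points. From $s(n)\ge2$ and $d\le k-1$ we get $\binom d2>k$. Hence $\dim\mathcal N_P=\binom d2-k>0$.

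It follows that row $0$ of $Z\in\mathcal N$ ranges over a space of dimension at least $d-1=k-m$. It therefore ranges over all $z\in\R^k$ with $z^TU_P=0$.

Put $L(Z):=\sum_{1\le i<j}Z_{ij}\sigma_{ij}$. Generically all $\ip{u_i}{u_j}$ are non-zero, and the functions $1/\lambda_{ij}$ of $\lambda$ are linearly independent. Since $\mathcal N_P$ does not depend on $\lambda$, there is generically $Z^*\in\mathcal N_P$ with $L(Z^*)\ne0$. Subtracting a multiple of $Z^*$, we see that every $z$ with $z^TU_P=0$ is row $0$ of some $Z\in\mathcal N$ with $L(Z)=0$.

For such a $Z$, put the weights $\lambda_{ij}Z_{ij}$ on the second block of $\chi$ and $Z_{0i}$ on the third. The derivative in $U$ vanishes because $ZU=0$. The derivative in $\lambda_i$ is $-\sum_{j\ge1}Z_{ij}\sigma_{ij}$. These derivatives sum to $-2L(Z)=0$, so suitable weights on the first block cancel them. We obtain a covector normal to $\chi$ at $(\lambda_P,U)$.

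\emph{Step 4: the shift vanishes.} By Lemma~\ref{lem:normal}, that covector is normal at $(\lambda_P',U')$. Differentiating in $u_0'$ gives $z^TU_P'=0$. This holds for all $z$ with $z^TU_P=0$, so $U_P'=U_PG$ for some matrix $G$. For distinct proxies, Eqs.~\eqref{eq:moments} and~\eqref{eq:shift} now give
\[
2\beta\sigma_{ij}=\ip{u_i'}{u_j'}-\ip{u_i}{u_j}=u_i^T(GJG^T-J)u_j.
\]
Multiply by $Z^*_{ij}$ and sum. The right-hand side vanishes, because $Z^*U=0$ and $Z^*$ has zero diagonal. Thus $\beta L(Z^*)=0$, and so $\beta=0$.
\end{proof}

\textit{Proof sketch of (b).}\quad Start at $\alpha=0$, where a system and its rate inversion have the same covariances. If $p\ge q$, a small effect in the first system can be matched by a small effect in the second. For a suitable $\xi$, the linear map between the two effects has a negative eigenvalue. Lemma~\ref{lem:realisation} realises both systems. The full proof is in Appendix~\ref{app:main}.

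\begin{remark}
Part (a) uses only covariances between distinct variables. It is therefore unaffected by additive measurement errors that are uncorrelated with each other and with the system.
\end{remark}

\begin{remark}
Genericity holds almost everywhere in natural finite-dimensional families. Let $F=(H,X)$ be a sum of $k+1$ independent vector OU processes with distinct scalar rates $\mu_l$ and positive definite covariances $K_l$. If node $i$ has input $a_i^TF$, then $\Cov(F,V_i)=\sum_lK_la_i/(\lambda_i+\mu_l)$. Cauchy matrices are invertible. So the map from these parameters to $\theta$ is a submersion wherever the $\lambda_i$ are distinct and the $a_i$ are non-zero.
\end{remark}

\begin{remark}\label{rem:exception}
Particular mechanisms can nevertheless be non-generic for every $k$. If the true system lies in $\cL$, the moment equations of $\cU$ have the second solution
\[
\lambda_i'=\frac1{\lambda_i},\qquad u_j'=\frac{u_j}{\lambda_j}\ \ (j\ge1),\qquad u_0'=\frac{u_0+\alpha u_x/\lambda_x}{\lambda_0},\qquad \alpha'=-\frac{\alpha}{\lambda_0\lambda_x}.
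\]
This follows by substituting $\lambda_{xj}\xi_j=\ip{u_x}{u_j}$ in Eq.~\eqref{eq:moments}. Its sign is reversed, which is why $\cL$ needs a separate theorem.
\end{remark}

\subsection{Linear Treatments and OU Confounders}\label{sec:special}
When the treatment is known to be linear, Eq.~\eqref{eq:moments} also holds for the pair $(Y,X)$. This additional equation excludes the solution in Remark~\ref{rem:exception} for generic parameters. It identifies $\alpha/(\lambda_0+\lambda_x)$, the slope that the regression of $Y$ on $X$ would have without confounding. This slope has the sign of $\alpha$, and its absolute value is a lower bound for $|\alpha/\lambda_0|$.

\begin{theorem}[Linear Treatment]\label{thm:linear}
Consider the class $\cL$.
\begin{enumerate}
\item[(a)] If $k\ge k^*(r)-1$, then $\alpha/(\lambda_0+\lambda_x)$, and hence $\operatorname{sign}(\alpha)$, is generically identifiable.
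\item[(b)] If $k<k^*(r)-1$, the sign is ambiguous.
\end{enumerate}
\end{theorem}

\begin{theorem}[OU Confounder]\label{thm:ou}
Consider the class $\cO$.
\begin{enumerate}
\item[(a)] If $k\ge4$, then $\alpha/(\lambda_0+\lambda_x)$, and hence $\operatorname{sign}(\alpha)$, is generically identifiable.
\item[(b)] If $k\le3$, the sign is ambiguous.
\end{enumerate}
\end{theorem}

\textit{Proof sketch.}\quad The variance $\sigma_{xx}$ enters only the covariance $\sigma_{0x}$, with coefficient $\alpha/(\lambda_0+\lambda_x)$. Any normal covector involving $\sigma_{0x}$ therefore reveals this ratio, and one exists above the threshold. Below it, either $\alpha$ can be varied freely or rate inversion reverses its sign. The full proofs are in Appendices~\ref{app:linear} and~\ref{app:ou}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
Dimension $r$ of the confounder & 1 & 2 & 3 & 5 & 10 & 100\\
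\midrule
Unrestricted class $\cU$ & 6 & 9 & 12 & 18 & 30 & 229\\
Linear-treatment class $\cL$ & 5 & 8 & 11 & 17 & 29 & 228\\
OU class $\cO$ & 4 & -- & -- & -- & -- & --\\
\bottomrule
\end{tabular}
\caption{Smallest number of proxies for generic sign identifiability with one treatment, by Theorems~\ref{thm:main}, \ref{thm:linear} and~\ref{thm:ou}. In $\cU$, the same number generically identifies $\alpha/\lambda_0$.}
\end{table}

\section{Conclusion}
We determined how many proxies a snapshot needs for generic identifiability when the outcome and the proxies relax linearly with uncorrelated noises. For one treatment and a confounder of known dimension $r$, the answer is $k^*(r)=2r+\sqrt{8r}+O(1)$, with no model for either process. At this threshold the magnitude of the long-run direct effect becomes generically identifiable. Below it, even the sign is ambiguous on an open set.

These results concern the population covariance. We have not given an efficient estimator or finite-sample guarantees. In $\cL$ and $\cO$ we identified $\alpha/(\lambda_0+\lambda_x)$, and we leave open whether the same numbers of proxies identify $\alpha/\lambda_0$. Proxies that act on each other are another natural extension.

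\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:dimension}}\label{app:dimension}
\begin{proof}
If $n\le m$, a generic $U$ has independent rows, so $ZU=0$ forces $Z=0$. Assume from now on that $d:=n-m\ge1$.

\emph{Reformulation.} A \emph{configuration} on $N\ge d+1$ nodes is a triple $(W,M,\lambda)$. Here $W\in\R^{N\times d}$ has rank $d$ and rows $w_i^T$, the matrix $M$ is symmetric with $MW=0$, and $\lambda$ is positive. Put
\[
v_i:=\sum_jM_{ij}w_j/\lambda_{ij}.
\]
Let $\cQ_0$ be the space of symmetric bilinear forms $\Phi$ on $\R^d$ with
\begin{equation}\label{eq:forms}
\Phi(w_i,w_i)=\Phi(w_i,v_i)=0\qquad\text{for all }i.
\end{equation}
Let $\cQ_1\subseteq\cQ_0$ be defined by $\Phi(w_0,v_x)=0$, and $\cQ_2\subseteq\cQ_1$ by $\Phi(w_0,w_x)=0$.

A matrix $U$ of rank $m$ gives a configuration on $n$ nodes. Take $M_{ij}=\ip{u_i}{u_j}$, and let the columns of $W$ span $\ker U^T$. The symmetric solutions of $ZU=0$ are then the matrices $Z_{ij}=\Phi(w_i,w_j)$. This identifies $\cZ(\lambda,U)$ with $\cQ_0$, and it gives $\ell(Z)=\Phi(w_0,v_x)$ and $Z_{0x}=\Phi(w_0,w_x)$. The $2n$ conditions in Eq.~\eqref{eq:forms} satisfy the relation
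\[
\sum_i2\lambda_i\Phi(w_i,v_i)=\sum_{i,j}M_{ij}\Phi(w_i,w_j)=0.
\]
Hence $\dim\cZ(\lambda,U)\ge s(n)$.

We prove the following by induction on $N$, with $d$ fixed. If $e=0$, or if $e\in\{1,2\}$ and $d\ge5$, then some configuration on $N$ nodes satisfies
\begin{equation}\label{eq:claim}
\dim\cQ_e\le\max\Big\{0,\ \binom{d+1}2-2N+1-e\Big\}.
\end{equation}
The configurations form a connected real-analytic manifold, namely a vector bundle over the connected set of pairs $(W,\lambda)$. So once Eq.~\eqref{eq:claim} holds at one configuration, it holds on a dense open set.

This claim implies the lemma. For $N=n$, the configurations in which $M$ has the rank and signature of $\ip{\cdot}{\cdot}$ form a non-empty open set, and they all come from some $U$. So Eq.~\eqref{eq:claim} holds for some $(\lambda,U)$, and hence for generic $(\lambda,U)$. The case $e=0$ gives $\dim\cZ=s(n)$. If $m\ge2$ and $s(n)\ge1$, then $d(d-3)\ge4m\ge8$, so $d\ge5$. The cases $e=1,2$ then give the remaining statements.

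\emph{Base case, $N=d+1$.} Let all entries of $M$ be $1$, let the columns of $W$ span $\mathbf 1^\perp$, and take distinct rates. Put $T_{ij}=Z_{ij}/\lambda_{ij}$. Then Eq.~\eqref{eq:forms} describes the symmetric matrices $T$ with zero diagonal and $T\mathbf 1=T\lambda=0$. For $d=1$ this forces $T=0$.

For $d\ge2$, let $\pi_i:=\prod_{j\ne i}(\lambda_i-\lambda_j)$. The vectors orthogonal to $\mathbf 1$ and $\lambda$ are $(f(\lambda_i)/\pi_i)_i$ for polynomials $f$ of degree at most $d-2$. Thus
\begin{equation}\label{eq:T}
T_{ij}=\Psi(\lambda_i,\lambda_j)/(\pi_i\pi_j),
\end{equation}
where $\Psi$ is a symmetric polynomial of degree at most $d-2$ in each variable. Its restriction to the diagonal is an arbitrary polynomial of degree at most $2d-4$, and it must vanish at $d+1$ points. Therefore
\[
\dim\cQ_0=\binom d2-\min\{d+1,\,2d-3\}.
\]
This is $0$ for $d\in\{2,3\}$ and $\binom{d+1}2-2N+1$ for $d\ge4$, as required.

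Now let $d\ge5$. The matrices $T$ with zero row $0$ solve the same problem on $d$ nodes, so they form a space of dimension $\binom{d-1}2-d$. Row $0$ thus ranges over a space of dimension $d-2$. It is therefore an arbitrary vector $(z_j)_{j\ne0}$ with $\sum_jz_j=\sum_jz_j\lambda_j=0$. In these coordinates,
\[
Z_{0x}=\lambda_{0x}z_x,\qquad \ell(Z)=\sum_{j\ne0}z_j\,\frac{\lambda_0+\lambda_j}{\lambda_x+\lambda_j}.
\]
Suppose $aZ_{0x}+b\,\ell$ vanishes identically. Then its coefficient of $z_j$ is an affine function of $\lambda_j$. Since $\lambda_0\ne\lambda_x$, the displayed fraction agrees with an affine function at no more than two points. There are at least four nodes besides $0$ and $x$, so $b=0$. The affine function then vanishes at these nodes, so it is zero and $a=0$. This proves Eq.~\eqref{eq:claim} for $e=1,2$.

\emph{Induction step.} Take a configuration on $N$ nodes satisfying Eq.~\eqref{eq:claim}. By density, we may assume that its rates are distinct and that $\sum_jy_jw_j=0$ for some $y$ with no zero entry.

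Add a node $*$ with vector $w_*$ and rate $\lambda_*$, and extend $M$ and $y$ by zeros. Choose $y'$ with $y'_*=1$ and $\sum_jy_j'w_j=0$. Then
\[
M_\delta:=M+\delta\,(yy'^T+y'y^T)
\]
defines a configuration on $N+1$ nodes. The old vectors $v_i$ change by $O(\delta)$. Row $*$ of $M_\delta$ is $\delta y$, so $v_*=\delta\,v(\lambda_*)$ with
\[
v(\lambda_*):=\sum_j\frac{y_jw_j}{\lambda_*+\lambda_j}.
\]
Divide the condition involving $v_*$ by $\delta$ and let $\delta\to0$. For small $\delta\ne0$, the new space has dimension at most that of
\[
\{\Phi\in\cQ_e:\ \Phi(w_*,w_*)=\Phi(w_*,v(\lambda_*))=0\}.
\]
It suffices to choose $w_*$ and $\lambda_*$ so that this dimension is $\max\{0,\dim\cQ_e-2\}$.

If $\dim\cQ_e\le1$, a generic $w_*$ works. Otherwise take independent $\Phi_1,\Phi_2\in\cQ_e$. The ratio $\Phi_2(w,w)/\Phi_1(w,w)$ is not constant. Choose $w_*$ at which it is defined and has non-zero gradient, and let $\tau$ be its value there. Then $\Phi:=\Phi_2-\tau\Phi_1$ satisfies $\Phi(w_*,w_*)=0$ and $\Phi(w_*,\cdot)\ne0$. Now consider
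\[
\Phi(w_*,v(\lambda_*))=\sum_j\frac{y_j\,\Phi(w_*,w_j)}{\lambda_*+\lambda_j}.
\]
The poles are distinct, and some residue is non-zero because the $w_j$ span $\R^d$. So this is non-zero for some $\lambda_*>0$. Since also $\Phi_1(w_*,w_*)\ne0$, the two new conditions are independent on $\cQ_e$.
\end{proof}

\subsection{Lemma~\ref{lem:realisation}}\label{app:realisation}
\begin{proof}
Let $\kappa_i(\omega):=\lambda_i/(\lambda_i^2+\omega^2)$. For distinct rates, the even functions $1$ and $\kappa_i$ are linearly independent on $[-1,1]$. Inverting their Gram matrix gives even functions $f_j$, supported on $[-1,1]$, with $\int f_j=0$ and $\int f_j\kappa_i=\mathbf 1_{\{i=j\}}$. They are uniformly bounded for $\lambda$ near $\lambda^*$.

A multiple of a symmetric orthogonal matrix maps $a_i$ to $h_i-a_i$. Hence there is a symmetric $G_i$ with $G_ia_i=h_i$ and $\|G_i-I\|<\eta$. Define
\[
f(\omega):=\frac1\pi\mathbf 1_{\{|\omega|\le\Omega\}}I+\sum_jf_j(\omega)\Big(G_j-\frac2\pi\arctan(\Omega/\lambda_j)\,I\Big).
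\]
For small $\eta$ and large $\Omega_0$, this is positive semidefinite for every $\omega$. Let $F$ be the stationary Gaussian process with covariance function $K(t)=\int\cos(\omega t)f(\omega)\,\dd\omega$. Then $K(0)=(2\Omega/\pi)I$, and
\[
\Cov(F,V_i)=\int_0^\infty e^{-\lambda_it}K(t)\,a_i\,\dd t=\int\kappa_i(\omega)f(\omega)\,a_i\,\dd\omega=G_ia_i=h_i.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main}(b)}\label{app:main}
\begin{proof}
Let $q=q(k,r)\le p$. Choose generic distinct rates $\lambda$. Take $\eta$ and $\Omega$ that satisfy Lemma~\ref{lem:realisation} both for these rates and for their reciprocals. Then choose a generic $U$ with
\begin{equation}\label{eq:near}
|c_i-\gamma_i|<\eta|\gamma_i|\qquad\text{for all nodes }i.
\end{equation}
Rate inversion preserves this condition. For a matrix $\xi$ to be chosen, put
\[
\theta_0:=(\lambda,U,0,\xi),\qquad\theta_0':=(\iota(\lambda,U),0,\xi).
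\]
By Lemma~\ref{lem:inversion}, $\varphi(\theta_0)=\varphi(\theta_0')$.

The null map of the proxies has constant rank near $(\lambda_P,U_P)$. Its local image is a manifold $\mathcal P$ of codimension $s(k)$. By Lemma~\ref{lem:inversion}, $\mathcal P$ is also its local image near the inverted point. So $\varphi$ maps neighbourhoods of both $\theta_0$ and $\theta_0'$ into
\[
\mathcal M:=\mathcal P\times\R^k\times\R^{k\times p}.
\]
It is a submersion onto $\mathcal M$ wherever its normal space has dimension $s(k)$.

\emph{Case $q=0$.} Take $\xi=0$. Since $s(k+1)=s(k)$, the map $\varphi$ with $\alpha$ held fixed is a submersion onto $\mathcal M$ at $\theta_0$. By the implicit function theorem, each $\theta$ near $\theta_0$ has a partner $\theta'$ near $\theta_0$ with $\varphi(\theta')=\varphi(\theta)$ and $\alpha'=-\alpha$. We keep those $\theta$ with $\alpha_1\ne0$.

\emph{Case $q\ge1$.} By Eq.~\eqref{eq:q_s}, row $0$ of a stress ranges over a space of dimension $q$. Choose $q$ stresses whose rows $0$ form a basis, and collect these rows in $R\in\R^{q\times k}$. By Lemma~\ref{lem:inversion}, the corresponding matrix at the inverted point is $R':=\lambda_0R\Lambda_P$. Let $\xi^{(1)},\dots,\xi^{(q)}$ be the first $q$ columns of $\xi$, and put
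\[
B:=R\,[\xi^{(1)},\dots,\xi^{(q)}],\qquad B':=R'\,[\xi^{(1)},\dots,\xi^{(q)}].
\]

We first choose $\xi$ with $\det B\det B'<0$. The kernels of $R$ and $R'$ differ. Otherwise the row space of $R$ would be invariant under $\Lambda_P$ and would contain a coordinate vector. Then $RU_P=0$ would force some $u_i=0$, contrary to Eq.~\eqref{eq:near}.

Pick $z\in\ker R'\setminus\ker R$. For generic $\xi^{(2)},\dots,\xi^{(q)}$, the vectors $Rz,R\xi^{(2)},\dots,R\xi^{(q)}$ are independent, and so are $R'\xi^{(2)},\dots,R'\xi^{(q)}$. Then $\det B$ and $\det B'$ are non-zero linear functions of $\xi^{(1)}$, and only the second vanishes at $z$. They are thus independent, and we can give them opposite signs. Scaling makes $\xi$ as small as we wish.

Restrict $\varphi$ near $\theta_0'$ to parameters with $\alpha'_l=0$ for $l>q$. Since $B'$ is invertible, the third condition in Eq.~\eqref{eq:normal} forces row $0$ of a normal vector to vanish. The restricted map is therefore a submersion onto $\mathcal M$ at $\theta_0'$. A local section gives a smooth map $\theta\mapsto\theta'$ near $\theta_0$, with $\theta_0\mapsto\theta_0'$ and $\varphi(\theta')=\varphi(\theta)$.

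The matrix $B'^{-1}B$ has negative determinant, so it has a real eigenvector $a$ with a negative eigenvalue. Relabel the treatments so that $a_1\ne0$. Move away from $\theta_0$ by setting $\alpha=\delta(a,0)$, and differentiate $\varphi(\theta')=\varphi(\theta)$ at $\delta=0$. Apply the $q$ chosen covectors. They annihilate all variations of $(\lambda',U')$, so the first $q$ coordinates of $\dot\alpha'$ equal $B'^{-1}Ba$. Hence $\alpha_1\alpha_1'<0$ for small $\delta\ne0$. By continuity, this holds on a non-empty open set of $\theta$ arbitrarily close to $\theta_0$.

\emph{Realisation.} In both cases, apply Lemma~\ref{lem:realisation} to $\theta$ and to $\theta'$ with $F=(H,X)$ and
\[
a_0=(\gamma_0,\alpha),\quad h_0=(c_0,0),\qquad a_i=(\gamma_i,0),\quad h_i=(c_i,\xi_i)\quad(i\ge1).
\]
Its hypotheses hold by Eq.~\eqref{eq:near}, since $\alpha$, $\alpha'$ and $\xi$ are small. Use independent Brownian noises. Both systems have $\Cov(X)=(2\Omega/\pi)I$ and $\Cov(X,Y)=0$. They share $\xi$ and, by Lemma~\ref{lem:moments}, all $\sigma_{ij}$ with $i\ne j$.

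Increasing the variance of $N_i$ increases $\sigma_{ii}$ without bound and changes no other observed entry. We can therefore make the remaining variances agree too.
\end{proof}

\subsection{Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
There are now $n=k+2$ nodes. With $m=2r$ and $d=n-m$, we have $s(n)\ge2$ exactly when $d>0$ and $d(d-3)>8r$. This is the condition $k\ge k^*(r)-1$. Put
\[
\nu:=\sigma_{xx}-\ip{u_x}{u_x}/(2\lambda_x).
\]
At $\alpha=0$, applying the covector of a stress $Z$ to the derivative of $\varphi$ in $\alpha$ gives
\begin{equation}\label{eq:B}
B(Z):=\sum_{j\ne0}Z_{0j}\sigma_{xj}=\ell(Z)+\nu Z_{0x}.
\end{equation}
The normal covectors at $\alpha=0$ are those of the stresses with $B(Z)=0$, with entry zero on $\sigma_{xx}$.

\emph{(a)} Let $S_{0x}$ and $S_{xx}$ be the entries of a covector on $\sigma_{0x}$ and $\sigma_{xx}$. Differentiating in $\sigma_{xx}$ shows that at any parameter, every normal covector satisfies
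\begin{equation}\label{eq:ratio}
S_{xx}=-S_{0x}\,\alpha/\lambda_{0x}.
\end{equation}
By Lemma~\ref{lem:normal}, it suffices to find a normal covector with $S_{0x}\ne0$ at generic $\theta$.

The count in Eq.~\eqref{eq:count}, with $\sigma_{xx}$ in place of $\xi$, shows that the generic normal space has dimension at least $s(n)-1$. At $\alpha=0$ and generic $(\lambda,U)$, the normal covectors with $S_{0x}=0$ are given by the stresses with $Z_{0x}=\ell(Z)=0$. By Lemma~\ref{lem:dimension}, they form a space of dimension $s(n)-2$. At generic $\theta$ this dimension is no larger. So the required covector exists.

\emph{(b)} Choose a generic $(\lambda,U)$ satisfying Eq.~\eqref{eq:near}, as in Appendix~\ref{app:main}, and choose $\sigma_{xx}$ with $\nu>0$. Put $\theta_0=(\lambda,U,0,\sigma_{xx})$.

If $s(n)=0$, then $\varphi$ with $\alpha$ held fixed is a submersion at $\theta_0$. Every nearby $\theta$ thus has a nearby partner with the same image and $\alpha'=-\alpha$.

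If $s(n)=1$, let $Z$ span the stresses. By Lemma~\ref{lem:dimension}, $\ell(Z)\ne0$. Put $\theta_0'=(\iota(\lambda,U),0,\sigma_{xx})$, which has the same image and the same $\nu$. From $ZU=0$ we get
\[
\sum_jZ_{0j}\lambda_j\,\ip{u_x}{u_j}/\lambda_{xj}=-\lambda_x\ell(Z).
\]
So at $\theta_0'$, the quantity in Eq.~\eqref{eq:B} for the stress $\Lambda Z\Lambda$ is
\[
B'=\lambda_0\sum_{j\ne0}Z_{0j}\lambda_j\sigma_{xj}=\lambda_0\lambda_x\big(-\ell(Z)+\nu Z_{0x}\big).
\]
For small $\nu>0$ we have $B(Z)B'<0$. In particular, $\varphi$ is a submersion at $\theta_0'$. As in Appendix~\ref{app:main}, a local section gives a smooth map $\theta\mapsto\theta'$ preserving $\varphi$. Along the $\alpha$-axis through $\theta_0$, the derivative of $\alpha'$ is $B(Z)/B'<0$. Hence $\alpha\alpha'<0$ on a non-empty open set arbitrarily close to $\theta_0$.

To realise these parameters, put $\rho:=\alpha/(\lambda_0-\lambda_x)$. The process $Y-\rho X$ has rate $\lambda_0$ and input $(\gamma_0-\rho\gamma_x)^TH$. Apply Lemma~\ref{lem:realisation} with $F=H$ and
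\[
a_0=\gamma_0-\rho\gamma_x,\quad h_0=c_0-\rho c_x,\qquad a_i=\gamma_i,\quad h_i=c_i\quad(i\ne0).
\]
For small $\alpha$ this yields all the prescribed $c_i$. The part of the variance of $X$ due to $H$ is $\gamma_x^Tc_x/\lambda_x=\ip{u_x}{u_x}/(2\lambda_x)$. Brownian noise $N_x$ supplies the remaining $\nu>0$. Do the same for $\theta'$, and match the other variances as before.
\end{proof}

\subsection{Theorem~\ref{thm:ou}}\label{app:ou}
\begin{proof}
The drift coefficients can be recovered from $(\lambda,g,\varepsilon,\alpha)$ by the formulas before Eq.~\eqref{eq:moments_ou}. A parameter with positive $\lambda$ and $\varepsilon$ thus belongs to a system in $\cO$ exactly when the implied variance of $N_x$ is positive, that is,
\begin{equation}\label{eq:admissible}
\sigma_{xx}>g_x^2(1+2\varepsilon\lambda_x)/(2\lambda_x).
\end{equation}

\emph{(a)} Eq.~\eqref{eq:ratio} holds in this class too. So we again need a normal covector with $S_{0x}\ne0$ at generic $\theta$. One exists if deleting the coordinate $\sigma_{0x}$ does not lower the generic rank of $\varphi$.

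By time rescaling we may fix $\varepsilon=1$ without changing that rank. It then suffices to find one point at which the Jacobian without $\sigma_{0x}$ is injective. Its minors are rational functions, so the point need not have positive rates. Take $\alpha=0$, all $g_i=1$, and $\lambda_i=\mu_i-\frac14$. Here $\mu_x=0$, $\mu_j=j$ for the proxies, and $\mu_0$ is a large integer.

Consider a vector in the kernel. Clearly $\dot\sigma_{xx}=0$. Put $a_i=\dot g_i$ and $b_i=\dot\lambda_i+a_i/4$. Differentiate Eq.~\eqref{eq:moments_ou} and use $\lambda_{ij}(\lambda_{ij}+1)=(\mu_i+\mu_j)^2-\frac14$. For every pair other than $\{0,x\}$, with $j\ne0$, this gives
\begin{equation}\label{eq:kernel}
(a_i+a_j)(\mu_i+\mu_j)^2-b_i-b_j+\mathbf 1_{\{i=0\}}\,\dot\alpha\,\lambda_{0j}/\lambda_{xj}=0.
\end{equation}
Take any four of the nodes $x,1,2,3,4$. By Eq.~\eqref{eq:kernel}, the sum of $(a_i+a_j)(\mu_i+\mu_j)^2$ over two disjoint pairs does not depend on the pairing. Four of these identities are
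\begin{align*}
a_x+a_1&=2a_2+2a_3, & 5a_x+5a_2&=7a_1+7a_3,\\
12a_x+5a_2&=16a_1+9a_4, & a_x+3a_1&=5a_3+3a_4.
\end{align*}
Their solutions are $(a_x,a_1,\dots,a_4)=\tau\,(105,71,49,39,41)$ for $\tau\in\R$. Thus $a_j=\tau(6j^2-40j+105)$ for $j=1,\dots,4$. On these five nodes, Eq.~\eqref{eq:kernel} then gives $b_j=\tau b_j^*$, with constants $b_j^*$ that do not depend on $\mu_0$.

The equations for the pairs $(0,j)$, $j=1,\dots,4$, now read
\[
\tau\big[(6j^2-40j+105)(\mu_0+j)^2-b_j^*\big]+a_0(\mu_0+j)^2-b_0+\dot\alpha\Big(1+\frac{\mu_0}{j-1/2}\Big)=0.
\]
This is a square system in $(\tau,a_0,b_0,\dot\alpha)$. Subtract multiples of the constant column, rescale the columns, and let $\mu_0\to\infty$. The columns tend to
\[
6j^2-40j+105,\qquad j,\qquad 1,\qquad 1/(j-\tfrac12).
\]
After multiplication by $j-\frac12$ these span the polynomials of degree at most three, so they are independent on four points. For large $\mu_0$ we conclude that $\tau=a_0=b_0=\dot\alpha=0$. For a further proxy $j$, the pairs $(1,j)$ and $(2,j)$ give $a_j=b_j=0$. The Jacobian is therefore injective.

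\emph{(b)} It suffices to treat $k=3$, since we can then discard proxies. The map $\varphi$ is regular at $\varepsilon=0$. There it is the moment map of Appendix~\ref{app:linear} with $n=5$, $m=1$ and $\ip{u_i}{u_j}=g_ig_j$.

Take all $g_i=1$ and distinct positive rates. By the base case in Appendix~\ref{app:dimension}, with $d=4$, the stresses form a line. By Eq.~\eqref{eq:T}, it is spanned by $Z_{ij}=\lambda_{ij}(\lambda_i-\lambda_j)^2/(\pi_i\pi_j)$. Evaluating a divided difference at the five rates gives
\[
\ell(Z)=\frac1{\pi_0}\sum_j\frac{(\lambda_0+\lambda_j)(\lambda_0-\lambda_j)^2}{\pi_j\,(\lambda_x+\lambda_j)}
=\frac{(\lambda_0-\lambda_x)(\lambda_0+\lambda_x)^2}{\pi_0\prod_j(\lambda_x+\lambda_j)}\ne0.
\]
The algebraic part of the case $s(n)=1$ in Appendix~\ref{app:linear} uses only that the stresses form a line on which $\ell\ne0$. It therefore gives parameters $\theta^+$ and $\theta^-$ with $\varepsilon=0$, positive rates, the same image and opposite signs of $\alpha$. Both have $\nu>0$, and $\varphi$ with $\varepsilon$ held fixed is a submersion at $\theta^-$.

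By the implicit function theorem, every $\theta$ near $\theta^+$ has a partner near $\theta^-$ with the same $\varepsilon$ and the same image. Keep those with $\varepsilon>0$. Both partners satisfy Eq.~\eqref{eq:admissible}, which reads $\nu>0$ at $\varepsilon=0$. They therefore belong to systems in $\cO$. Increasing the noise of $Y$ and of the proxies matches the remaining variances.
\end{proof}

\end{document}
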